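# Optimal Rates for Transition Constrained Bayesian Optimization via Excess-Variance Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

In transition constrained Bayesian optimization, a black-box function can be queried only along trajectories of a known Markov decision process. Folch et al. (2024) evaluate a planner by its utility gap to a privileged planner that knows the maximizer. Their bound after $T$ episodes is of order $T^{-1/2}$, plus a term whose decay they leave as a conjecture. We determine the optimal rate. On $N$ states, a new convex planner has expected gap $\tilde O(\min\{N/T,\,T^{-3/4}\})$, with no assumption on the smoothness of the utility or on how fast candidates are eliminated. A lower bound for all algorithms matches this up to logarithmic factors. The upper bound holds for the squared exponential kernel uniformly in the grid resolution. We also show that the conjecture is false for the original planner.

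## 1 Introduction

Physical experiments often cannot jump between arbitrary configurations. The inputs of a reactor must change slowly, and a survey boat must travel between measurements. Folch et al. [1] model such restrictions by a Markov decision process (MDP) and extend Bayesian optimization (BayesOpt) by planning in policy space. We ask how quickly such a planner can approach the allocation it would choose if it knew the maximizer.

**Problem Statement.** A function $f$ on a finite state space is drawn from a Gaussian process prior. In each of $T$ episodes the learner executes a policy, receives noisy values of $f$ along the trajectory, and updates a set $\mathcal Z_t$ of potential maximizers. A *privileged* planner knows the maximizer $x^\star$ and chooses the visitation distribution that best separates it from the rest of $\mathcal Z_t$. We write $\mathrm{Gap}_t$ for the learner's loss in utility relative to this planner.

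**The existing guarantee.** Proposition C.1 of [1] assumes a $B$-Lipschitz, $L$-smooth utility. It also assumes that the gradients of the learner's and the privileged utility differ by at most $C_t$. It states that, with probability $1-\delta$, the average gap is

$$O\Big(\frac1T\sum_{t<T}C_t+\frac{L\log T}{T}+\frac{B}{\sqrt T}\log\frac1\delta\Big).$$

No bound on $C_t$ is proved there. The authors conjecture $C_t\approx\gamma_t/\sqrt t$, where $\gamma_t$ is the information gain, which would give a rate of $T^{-1/2}$ at best.

**Contributions.**

- We give a polynomial-time planner with expected gap $\tilde O(\min\{N/t,\,t^{-3/4}\})$ at every episode after a short burn-in (Theorem 3.2). None of $C_t$, $L$ or $B$ appears.
- We prove that this rate is optimal in both $N$ and $T$, over all planners and all rules for constructing $\mathcal Z_t$ (Theorem 3.3).
- We refute the conjecture. For the planner analyzed in [1], neither $C_t$ nor the gap need tend to zero (Proposition 5.2).

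## 2 Background

We use the discrete model of [1] with episodic feedback. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences.

**Gaussian Processes.** Let $|\mathcal X|=N\ge2$ and $k(x,x)\le1$. Any such kernel has features $\Phi(x)\in\mathbb R^m$ with $m\le N$ and $\|\Phi(x)\|\le1$. Thus $f(x)=\theta^\top\Phi(x)$ with $\theta\sim\mathcal N(0,I)$. Ties for $x^\star$ are broken in a fixed order.

### 2.1 Markov Decision Processes

There are $T\ge2$ episodes of length $H$. The action set is finite, and the known transitions may be stochastic. Visiting $(x,a)$ yields $f(x)$ plus independent Gaussian noise of known variance $\sigma^2(x,a)>0$.

Let $\mathcal D$ be the polytope of time-averaged state-action distributions. Each element is realized by a Markov policy. After $t$ episodes, $\hat d_t$ is the empirical state-action distribution, $\mu_t$ is the posterior mean of $f$, and $\Sigma_t$ is the posterior covariance of $\theta$.

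### 2.2 Maximum Identification: The Privileged Benchmark

With $\lambda=1/(TH)$, set

$$\mathbf V(d)=\sum_{x,a}\frac{d(x,a)\,\Phi(x)\Phi(x)^\top}{\sigma^2(x,a)}+\lambda I,\qquad v(y,d)=y^\top\mathbf V(d)^{-1}y .$$

The function $v$ is jointly convex, and $\Sigma_t^{-1}\succeq tH\,\mathbf V(\hat d_t)$ for $t\le T$. The utility of [1], which is to be minimized, is

$$\mathcal U(d\mid\mathcal Z,\mathcal Z')=\max_{z\in\mathcal Z,\,z'\in\mathcal Z'}v\big(\Phi(z)-\Phi(z'),d\big).$$

Their learner uses $\mathcal U(\cdot\mid\mathcal Z_t,\mathcal Z_t)$, and the privileged planner uses $\mathcal U(\cdot\mid\mathcal Z_t,\{x^\star\})$. We define

$$\mathrm{Gap}_t=\mathcal U(\hat d_t\mid\mathcal Z_t,\{x^\star\})-\min_{d\in\mathcal D}\mathcal U(d\mid\mathcal Z_t,\{x^\star\}).$$

Since the minimum ranges over all of $\mathcal D$, our upper bounds apply to every comparator in $\mathcal D$, including the $d_t^\star$ of [1].

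### 2.3 Additional Related Works

**Experiment design in Markov chains.** The analysis in [1] extends the Frank–Wolfe argument of Mutný et al. [2], which concerns a fixed, known objective. Wagenmaker and Jamieson [3] use online design for policy identification. Our benchmark is unknown to the learner and changes with the data.

**Best-arm identification.** Pairwise-variance designs and pairwise elimination come from Soare et al. [4] and Fiez et al. [5]. Exploration at rate $t^{-1/2}$ is used by Garivier and Kaufmann [6]. Closest in spirit, Komiyama et al. [7] obtain Bayesian simple regret $\Theta(1/T)$ for a fixed set of unconstrained arms, using the rarity of three-way near ties. Our $1/T$ regime has the same cause. The $T^{-3/4}$ regime arises from many strongly correlated states.

**Standardized designs.** Comparing each variance with its individual optimum is classical; see Dette [8] for the version with ratios. We use differences.

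**Near-maximizers.** Diameter bounds for near-maximizers of Gaussian processes are known; see Ota [9] and the references there. We claim no novelty for Lemma B.1(a). Our area bounds are related to the volume-sensitive cap bounds of Arya et al. [10], and use a log-Laplace change of variables as in Klartag [11].

## 3 Excess-Variance Planning

### 3.1 A Utility for an Unknown Maximizer

Let $\mathcal Y(\mathcal Z)=\{\Phi(z)-\Phi(z'):z,z'\in\mathcal Z\}$ and $v^\star(y)=\min_{d\in\mathcal D}v(y,d)$. We plan with the *excess variance*

$$\mathcal R(d\mid\mathcal Z)=\max_{y\in\mathcal Y(\mathcal Z)}\big[v(y,d)-v^\star(y)\big],\qquad R(\mathcal Z)=\min_{d\in\mathcal D}\mathcal R(d\mid\mathcal Z).$$

If $x^\star\in\mathcal Z_t$, the privileged optimum is at least $v^\star(\Phi(z)-\Phi(x^\star))$ for every $z\in\mathcal Z_t$. Hence

$$\mathrm{Gap}_t\le\mathcal R(\hat d_t\mid\mathcal Z_t).\tag{1}$$

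To see why subtracting $v^\star$ matters, take candidates with features $(\pm1,0)$ and $(0,s)$ for small $s$, and designs $\mathbf V=\operatorname{diag}(1-q,q)$. The utility of [1] selects $q\approx s^2/3$. If the middle point is the maximizer, its privileged utility is then about $4$, against an optimum of about $1$. The choice $q=s$ brings every pair within $O(s)$ of its own optimum.

**Set of potential maximizers.** Fix $\delta\in(0,1)$ and let $\ell=\log(N^2T/\delta)$. Starting from $\mathcal Z_0=\mathcal X$, we keep

$$\mathcal Z_t=\Big\{z\in\mathcal Z_{t-1}:\ \mu_t(z')-\mu_t(z)\le\sqrt{2\ell}\,\|\Phi(z')-\Phi(z)\|_{\Sigma_t}\ \ \forall z'\in\mathcal Z_{t-1}\Big\}.\tag{2}$$

**Exploration constant.** Fix $d^\circ\in\mathcal D$ and $\Lambda\ge1$ such that

$$v(w,d^\circ)\le\Lambda\|w\|^2\qquad\text{and}\qquad v(\Phi(x),d^\circ)\le\Lambda\,\sigma^2(x,a)\tag{3}$$

for every linear combination $w$ of at most three features and every $(x,a)$.

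A finite $\Lambda$ always exists. If every state is reachable, it can be chosen independently of $T$ for any kernel. Indeed, a $d^\circ$ that visits every state has an information matrix that is positive definite on the span of the features.

### 3.2 General Algorithm and Theory

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Compute $q_t\in\arg\min_{d\in\mathcal D}\mathcal R(d\mid\mathcal Z_{t-1})$.
> 2. With $\xi_t=\min\{1,\sqrt{\Lambda\ell/t}\}$, execute a policy with visitation $(1-\xi_t)q_t+\xi_td^\circ$.
> 3. Update the posterior and compute $\mathcal Z_t$ by (2).

Put $t_0=\lceil36\Lambda\ell\rceil$. Let $\operatorname{diam}\mathcal Z$ be the diameter of $\Phi(\mathcal Z)$, and let $\operatorname{area}\mathcal Z$ be twice the largest area of a triangle with vertices in $\Phi(\mathcal Z)$. Like the result of [1], our first bound holds with high probability for a given $f$.

**Proposition 3.1.** *Fix $f$, and let step 3 use any rule that produces nonempty decreasing sets from the history. With probability at least $1-\delta$, for all $t_0\le t\le T$ with $x^\star\in\mathcal Z_t$,*

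$$\mathrm{Gap}_t\le\frac3t\sum_{s=0}^{t-1}R(\mathcal Z_s)+6\Lambda\xi_t(\operatorname{diam}\mathcal Z_t)^2 .$$

With the rule (2), we can bound both terms unconditionally.

**Theorem 3.2.** *Run Algorithm 1 with $\delta=(TH)^{-2}$, for any kernel and any finite MDP. Then $\mathbb P(x^\star\notin\mathcal Z_T)\le\delta$, and for every $t_0\le t\le T$,*

$$\mathbb E\big[\max\{\mathrm{Gap}_t,0\}\big]\le C\Lambda^2\ell^5\min\Big\{\frac Nt,\ \frac1{t^{3/4}}\Big\}.$$

*The expectation is over the prior, the noise and the trajectories.*

Summing over $t\ge t_0$ and dividing by $T$ gives an average gap of at most $C\Lambda^2\ell^6\min\{N/T,T^{-3/4}\}$. If the gradients are bounded by $B$ in the sup norm, as assumed in [1], the first $t_0$ episodes add at most $2Bt_0/T$. On a fixed problem with reachable states, the conditional rate $T^{-1/2}$ therefore improves to $\tilde O(1/T)$ in expectation.

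The proof also shows that the privileged optimum itself has mean $\tilde O(t^{-1/2})$. A gap of that order is thus compatible with losing a constant factor in the allocation.

**Theorem 3.3.** *For all $N\ge22$ and $T\ge C$, there is an instance with at most $N$ states, deterministic transitions, $H=m=3$ and $\Lambda=6$ with the following property. For every algorithm, every rule choosing nonempty sets $\mathcal Z_t$ from the history, and every $T/2\le t\le T$,*

$$\mathbb E[\mathrm{Gap}_t]+\mathbb P(x^\star\notin\mathcal Z_t)\ge c\min\Big\{\frac NT,\ \frac1{T^{3/4}}\Big\}.$$

The probability term excludes the trivial strategy of reporting an arbitrary singleton. For Algorithm 1 it is at most $T^{-2}$, so the two theorems match up to logarithms. The upper bounds are proved in Appendices A and B, and the lower bound in Appendix C.

## 4 Solving the Planning Problem

By the Schur complement, the constraint $v(y,d)\le u$ is a linear matrix inequality in $(d,u)$. Hence the values $v^\star(y)$ and the design $q_t$ are given by semidefinite programs of polynomial size. The former are computed once, and the latter only when $\mathcal Z_t$ changes.

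The value of the planning problem is small whenever the candidates are nearly collinear, even if they are far apart.

**Lemma 4.1.** *For every nonempty $\mathcal Z$, we have $R(\mathcal Z)\le\min\{\Lambda(\operatorname{diam}\mathcal Z)^2,\ 18\Lambda\operatorname{area}\mathcal Z\}$.*

*Proof.* The design $d^\circ$ gives the first bound. For the second, assume $D=\operatorname{diam}\mathcal Z>0$. Choose $e=\Phi(z_1)-\Phi(z_0)\in\mathcal Y(\mathcal Z)$ of length $D$, let $d_e$ attain $v^\star(e)$, and put $r=\operatorname{area}(\mathcal Z)/D\le D$. If $r=0$, then $d_e$ is optimal for every pair and $R(\mathcal Z)=0$.

Suppose $r>0$. The component of $\Phi(z)-\Phi(z_0)$ orthogonal to $e$ has length at most $r$ and is a combination of three features. So every $y\in\mathcal Y(\mathcal Z)$ can be written as $y=\alpha e+w$ with $|\alpha|\le1$ and $v(w,d^\circ)\le4\Lambda r^2$.

For $\rho\in(0,\frac12]$, joint convexity gives

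$$v\big(y_1+y_2,(1-\rho)d+\rho d^\circ\big)\le(1+2\rho)\,v(y_1,d)+v(y_2,d^\circ)/\rho .$$

Let $q=(1-\rho)d_e+\rho d^\circ$. Applying the inequality to $y=\alpha e+w$ and to $\alpha e=y-w$ yields

$$v(y,q)\le(1+2\rho)v^\star(\alpha e)+\frac{4\Lambda r^2}\rho,\qquad v^\star(\alpha e)\le(1+2\rho)v^\star(y)+\frac{4\Lambda r^2}\rho .$$

Both $v^\star(\alpha e)$ and $v^\star(y)$ are at most $\Lambda D^2$. Therefore $v(y,q)-v^\star(y)\le4\rho\Lambda D^2+8\Lambda r^2/\rho$. Take $\rho=r/(2D)$. ∎

## 5 Examples

Both statements in this section are proved in Appendix D.

### 5.1 Squared exponential kernel

Condition (3) involves only three features at a time, so $\Lambda$ can be small even when the kernel matrix is nearly singular.

**Proposition 5.1.** *Consider a squared exponential kernel on $\mathcal X=\{0,\frac1n,\dots,1\}^p$ with constant noise variance $\sigma^2$. Suppose $d^\circ$ gives every state mass at least $\nu/N$. Then (3) holds with $\Lambda=O(\log^{2p+8}(TH))$. The constant depends only on $p$, $\nu$, $\sigma$ and the lengthscale.*

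Theorem 3.2 then gives the rate $\tilde O(T^{-3/4})$, and the resolution enters only through $\log N$.

### 5.2 Failure of the conjectured decay

The planner analyzed in [1] starts from $\hat d_0=0$ and executes a minimizer of $\nabla\mathcal U(\hat d_t\mid\mathcal Z_t,\mathcal Z_t)^\top d$. It keeps the states whose upper confidence bound reaches the largest lower confidence bound. Its discrepancy must satisfy

$$C_t\ge\sup_{d\in\mathcal D}\Big|d^\top\big(\nabla\mathcal U(\hat d_t\mid\mathcal Z_t,\mathcal Z_t)-\nabla\mathcal U(\hat d_t\mid\mathcal Z_t,\{x^\star\})\big)\Big| .$$

**Proposition 5.2.** *Let the confidence bounds use any fixed number $\beta\ge1$ of posterior standard deviations. There is a seven-state instance with $\gamma_t=O(\log t)$ on which, with probability bounded below independently of $T$, this planner has*

$$\mathrm{Gap}_t=\tfrac1{400}+O(1/t)\qquad\text{and}\qquad C_t\ge\tfrac9{400}-O(1/t)\qquad\text{for all }C\le t\le T.$$

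## 6 Conclusion

Up to logarithms, the minimax expected gap to the privileged planner is $\min\{N/T,T^{-3/4}\}$ when $\Lambda$ is bounded. It is attained by planning with excess variance and eliminating by pairwise comparisons. We have not optimized the powers of $\Lambda$ and $\ell$. The optimal rate remains open when $\Lambda$ grows polynomially with $T$, as it may for rough kernels on fine grids.

## Appendix A: Convergence to the Privileged Allocation

### A.1 From planned to executed visitations

For $t\ge t_0$ we have $\xi_t\le\frac16$ and $t\xi_t\le\sum_{s\le t}\xi_s\le2t\xi_t$.

**Lemma A.1.** *For fixed $f$, with probability at least $1-\delta$,*

$$t\,\mathbf V(\hat d_t)\succeq(1-\xi_t)\sum_{s\le t}(1-\xi_s)\mathbf V(q_s)\qquad\text{for all }t_0\le t\le T.\tag{4}$$

*Proof.* Write $V_\circ=\mathbf V(d^\circ)$. Let $G_s=\frac1H\sum\Phi(x)\Phi(x)^\top/\sigma^2(x,a)$, summed over episode $s$, and let $X_s=\Lambda^{-1}V_\circ^{-1/2}G_sV_\circ^{-1/2}$. By (3), $X_s$ has trace at most one, so $0\preceq X_s\preceq I$.

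Let $\bar X_s=\mathbb E_{s-1}X_s$ be the mean given the past. For $\zeta>0$, convexity of the scalar exponential gives

$$\mathbb E_{s-1}e^{-\zeta X_s}\preceq I-(1-e^{-\zeta})\bar X_s\preceq\exp\big(-(1-e^{-\zeta})\bar X_s\big).$$

For a fixed symmetric $A$ and a random symmetric $X$, we have $\mathbb E\operatorname{tr}\exp(A+X)\le\operatorname{tr}\exp(A+\log\mathbb Ee^X)$ [12, Corollary 1.5]. By monotonicity of the logarithm and of the trace exponential, the process

$$\operatorname{tr}\exp\sum_{s\le t}\big[(1-e^{-\zeta})\bar X_s-\zeta X_s\big]$$

is therefore a supermartingale starting at $m$.

Fix $t$ and take $\zeta=2\xi_t$. Markov's inequality and $1-e^{-\zeta}\ge\zeta(1-\xi_t)$ show that, except with probability $me^{-\ell}\le\delta/T$,

$$\sum_{s\le t}X_s\succeq(1-\xi_t)\sum_{s\le t}\bar X_s-\frac{\ell}{2\xi_t}I .$$

Undo the normalization, add $t\lambda I$, and use $\Lambda\ell=t\xi_t^2$:

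$$t\,\mathbf V(\hat d_t)\succeq(1-\xi_t)\sum_{s\le t}\big[(1-\xi_s)\mathbf V(q_s)+\xi_sV_\circ\big]-\tfrac12t\xi_tV_\circ .$$

The total coefficient of $V_\circ$ is nonnegative. A union bound over $t$ finishes the proof. ∎

*Proof of Proposition 3.1.* Let $\bar q$ be the average of $q_1,\dots,q_t$ with weights proportional to $1-\xi_s$. The normalizer is at least $(1-2\xi_t)t\ge2t/3$, so (4) gives $\mathbf V(\hat d_t)\succeq(1-3\xi_t)\mathbf V(\bar q)$.

Each $y\in\mathcal Y(\mathcal Z_t)$ belongs to $\mathcal Y(\mathcal Z_{s-1})$ for all $s\le t$. By convexity,

$$v(y,\hat d_t)\le(1+6\xi_t)\Big[v^\star(y)+\frac3{2t}\sum_{s=0}^{t-1}R(\mathcal Z_s)\Big].$$

Now use (1), $6\xi_t\le1$ and $v^\star(y)\le\Lambda\|y\|^2$. ∎

### A.2 Shrinkage of the candidate set

Let $S(\epsilon)=\{z:f(z)\ge f(x^\star)-\epsilon\}$. Call a set $\mathcal Z$ *$\eta$-flat* if $\mathcal Z\subseteq S(\eta\operatorname{diam}\mathcal Z)$. The union $F_\eta$ of all $\eta$-flat sets is itself $\eta$-flat and depends only on $f$.

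Let $\mathcal E$ be the event that (4) holds and that, for all $t\le T$ and all $z,z'$,

$$\big|(\mu_t-f)(z)-(\mu_t-f)(z')\big|\le\sqrt{2\ell}\,\|\Phi(z)-\Phi(z')\|_{\Sigma_t}.\tag{5}$$

The posterior is Gaussian, so (5) fails with probability at most $N^2Te^{-\ell}=\delta$. Hence $\mathbb P(\mathcal E)\ge1-2\delta$. Under (5), the rule (2) never removes $x^\star$.

**Lemma A.2.** *Let $\eta_t=32\ell\sqrt{\Lambda/t}$. On $\mathcal E$, for each $2t_0\le t\le T$, either $\mathcal Z_t\subseteq F_{\eta_t}$ or $(\operatorname{diam}\mathcal Z_t)^2\le4\delta$.*

*Proof.* Put $J=\lceil\ell\rceil$ and $b=\lfloor t/(2J)\rfloor\ge t/(8\ell)$. Consider $J$ consecutive blocks of length $b$ ending at $t$. They all lie after $t_0$. If the diameter halves during every block, then $(\operatorname{diam}\mathcal Z_t)^2\le4^{1-J}\le4\delta$.

Otherwise some block $(s,s']$ has $D:=\operatorname{diam}\mathcal Z_s\le2\operatorname{diam}\mathcal Z_{s'}$. Take $z\in\mathcal Z_{s'}$ and $y=\Phi(x^\star)-\Phi(z)$. For $s<i\le s'$, Lemma 4.1 gives

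$$v(y,q_i)\le v^\star(y)+R(\mathcal Z_{i-1})\le2\Lambda D^2 .$$

By (4), $\Sigma_{s'}^{-1}\succeq\frac12\sum_{s<i\le s'}\mathbf V(q_i)$. Convexity then gives $\|y\|^2_{\Sigma_{s'}}\le4\Lambda D^2/b$. From (2) and (5),

$$f(x^\star)-f(z)\le2\sqrt{2\ell}\,\|y\|_{\Sigma_{s'}}\le16\ell\sqrt{\Lambda/t}\,D\le\eta_t\operatorname{diam}\mathcal Z_{s'} .$$

So $\mathcal Z_{s'}$ is $\eta_t$-flat, and it contains $\mathcal Z_t$. ∎

### A.3 Proof of Theorem 3.2

The claim about $x^\star$ follows from (5). Let $M=\mathbb E\max_xf(x)$, so that $0\le M\le\sqrt{2\log N}\le\sqrt\ell$. Combine Lemma A.2 with Lemma B.2 below and the inequality $\operatorname{area}\le\operatorname{diam}^2$. For $2t_0\le s\le T$, this gives

$$\mathbb E\big[1_{\mathcal E}(\operatorname{diam}\mathcal Z_s)^2\big]\le C\ell^{3/2}\sqrt{\Lambda/s},\qquad\mathbb E\big[1_{\mathcal E}\operatorname{area}\mathcal Z_s\big]\le C\Lambda\ell^4\min\{N/s,\ s^{-3/4}\}.$$

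For $t\ge2t_0$, apply Proposition 3.1 and Lemma 4.1 on $\mathcal E$. The contributions to the expected gap are as follows.

- The terms with $s<2t_0$ have $R(\mathcal Z_s)\le4\Lambda$ and contribute at most $C\Lambda^2\ell/t$.
- The other terms of the sum contribute at most $C\Lambda^2\ell^5\min\{N/t,t^{-3/4}\}$.
- The diameter term contributes at most $C\Lambda^2\ell^2/t$.
- Outside $\mathcal E$ we use $\mathrm{Gap}_t\le4TH$, which contributes at most $8/(TH)$.

For $t_0\le t<2t_0$, Proposition 3.1 gives $\mathrm{Gap}_t\le16\Lambda\le C\Lambda^2\ell/t$ on $\mathcal E$, and the complement is handled as before. Since $1/t\le\min\{N/t,t^{-3/4}\}$, the theorem follows. ∎

## Appendix B: Geometry of Near-Maximizers

Recall that $M=\mathbb E\max_x f(x)$.

**Lemma B.1.** *For all $\epsilon,r>0$:*

*(a) $\mathbb P(\operatorname{diam}S(\epsilon)\ge r)\le16M\epsilon/r^2$;*

*(b) $\mathbb E[(\operatorname{area}S(\epsilon))^2]\le CM^2\epsilon^2$;*

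*(c) $\mathbb E[\operatorname{area}S(\epsilon)]\le CN\epsilon^2\log^2(e+M/\epsilon)$.*

*Proof.* **(a)** Let $h(\theta)=\max_z\theta^\top\Phi(z)$, let $\theta'$ be an independent copy of $\theta$, and put $s=4\epsilon/r$. The variable

$$\Delta=h(\theta+s\theta')+h(\theta-s\theta')-2h(\theta)$$

is nonnegative by convexity. Its mean is $2(\sqrt{1+s^2}-1)M\le s^2M$.

If $z,z'\in S(\epsilon)$ have features at distance at least $r$, then $\Delta\ge s|\theta'^\top(\Phi(z)-\Phi(z'))|-2\epsilon$. In that case $\mathbb E[\Delta\mid\theta]\ge(4\sqrt{2/\pi}-2)\epsilon\ge\epsilon$. Markov's inequality gives (a).

**Reduction to the plane.** Let $\theta_0,\theta_1,\theta_2$ be independent standard Gaussian vectors, and let $u$ be independent and uniform on the unit disc. We may take

$$\theta=\frac{\theta_0+u_1\theta_1+u_2\theta_2}{\sqrt{1+\|u\|^2}} .$$

Put $p_z=(\theta_1^\top\Phi(z),\theta_2^\top\Phi(z))$ and $P=\operatorname{conv}\{p_z\}$. Let $\phi$ be the least concave function on $P$ with $\phi(p_z)\ge\theta_0^\top\Phi(z)$ for all $z$, and let $\phi_u(p)=\phi(p)+u^\top p$. Then $\max_P\phi_u=\sqrt{1+\|u\|^2}\,f(x^\star)$. Therefore the convex set

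$$Q(u)=\{p\in P:\phi_u(p)\ge\max\nolimits_P\phi_u-2\epsilon\}$$

contains $p_z$ for every $z\in S(\epsilon)$. Writing $|\cdot|$ for planar Lebesgue measure, we claim

$$\operatorname{area}S(\epsilon)\le2\sqrt2\ \mathbb E\big[\,|Q(u)|\ \big|\ \theta,u\big].\tag{6}$$

Condition on $(\theta,u)$, and rotate the plane so that $u_2=0$. Then $\theta_2$ is standard Gaussian. The vector $\theta_1$ is independent of it and Gaussian with covariance $I/(1+\|u\|^2)\succeq I/2$.

Take a triple attaining $\operatorname{area}S(\epsilon)>0$, and let $g_1,g_2\in\mathbb R^2$ be the coordinates of $\theta_1,\theta_2$ in an orthonormal basis of its plane. The image triangle lies in $Q(u)$ and has measure $\frac12\operatorname{area}S(\epsilon)\,|\det(g_1,g_2)|$. Given $g_2$, the determinant is Gaussian with standard deviation at least $\|g_2\|/\sqrt2$. As $\mathbb E\|g_2\|=\sqrt{\pi/2}$, its mean absolute value is at least $1/\sqrt2$. This proves (6).

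Each coordinate range of $P$ has mean $2M$, and the two ranges are independent. Hence $\mathbb E|P|\le4M^2$, and the diameter $\Gamma$ of $P$ has $\mathbb E\Gamma\le4M$. We now fix $\theta_0,\theta_1,\theta_2$ and integrate over $u$. We may assume $|P|>0$.

**(b)** Consider the density on $P$ proportional to $\exp(\phi_u/(2\epsilon))$, and let $K(u)$ be its covariance. The density is at most $e/|Q(u)|$, so its entropy is at least $\log(|Q(u)|/e)$. Its entropy is at most that of a Gaussian with the same covariance, which is $\log(2\pi e\sqrt{\det K(u)})$. Thus

$$|Q(u)|^2\le4\pi^2e^4\det K(u).$$

As a function of $u$, the mean of this density is the gradient of a strictly convex function. It is therefore an injective map into $P$, and its Jacobian matrix is $K(u)/(2\epsilon)$. Changing variables gives $\int\det K(u)\,du\le4\epsilon^2|P|$. Hence $\mathbb E|Q(u)|^2\le CM^2\epsilon^2$, and (b) follows from (6) and Jensen's inequality.

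**(c)** There is a triangulation of $P$ with vertices among the $p_z$ such that $\phi$ is affine on each triangle. By Euler's formula it has at most $2N$ triangles.

Take one, with vertices $p$, $p+b_1$, $p+b_2$. Consider those $u$ for which $p$ has the largest value of $\phi_u$ among the three, and put $\Delta_i=\phi_u(p)-\phi_u(p+b_i)\ge0$. A point $p+s_1b_1+s_2b_2$ of the triangle can lie in $Q(u)$ only if $s_i\Delta_i\le2\epsilon$ for both $i$. So the triangle meets $Q(u)$ in measure at most

$$|\det(b_1,b_2)|\prod_{i=1,2}\min\{1,2\epsilon/\Delta_i\}.$$

The map $u\mapsto(\Delta_1,\Delta_2)$ is affine with Jacobian $|\det(b_1,b_2)|$. On the unit disc, each $\Delta_i$ ranges over an interval of length at most $2\Gamma$. The integral of the last display over the relevant $u$ is therefore at most

$$\Big(\int_0^{2\Gamma}\min\{1,2\epsilon/x\}\,dx\Big)^2\le16\epsilon^2\log^2(e+\Gamma/\epsilon).$$

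Sum over triangles and the three choices of $p$. Concavity of $x\mapsto\log^2(e+x)$ on $[0,\infty)$ and (6) give (c). ∎

**Lemma B.2.** *For every $\eta>0$,*

$$\mathbb E(\operatorname{diam}F_\eta)^2\le CM\eta,\qquad\mathbb E\operatorname{area}F_\eta\le C\min\big\{(M\eta)^{3/2},\ N\eta^2\log^2(e+M/\eta)\big\}.$$

*Proof.* For $r\in\{2,1,\frac12,\dots\}$, let $E_r$ be the event $r/2<\operatorname{diam}F_\eta\le r$. On $E_r$ we have $F_\eta\subseteq S(\eta r)$, so Lemma B.1(a) gives $\mathbb P(E_r)\le64M\eta/r$. Summing $r^2\,\mathbb P(E_r)$ proves the first bound.

By Cauchy–Schwarz and Lemma B.1(b),

$$\mathbb E\operatorname{area}F_\eta\le\sum_r\mathbb E\big[1_{E_r}\operatorname{area}S(\eta r)\big]\le C\sum_rM\eta r\sqrt{M\eta/r}\le C(M\eta)^{3/2}.$$

The remaining bound follows from $F_\eta\subseteq S(2\eta)$ and Lemma B.1(c). ∎

## Appendix C: Proof of the Lower Bound

### C.1 The instance

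Let $n=\min\{\lfloor(N-4)/3\rfloor,\lfloor(T/2)^{1/4}\rfloor\}\ge6$, $\alpha=2\pi/n$, and $u(\varphi)=(\cos\varphi,\sin\varphi)$. States are points $z=(z_1,z_\perp)\in\mathbb R\times\mathbb R^2$, with $\Phi(z)=z/2$. There is a start state $0$, three probes $e_i/50$, and $3n$ candidates on a cylinder:

$$x_j^\pm=\big(\pm1,\tfrac1{20}u(j\alpha)\big),\qquad x_j^0=\big(0,\tfrac1{20}u(j\alpha+\tfrac\alpha{20})\big),\qquad 0\le j<n.$$

The start and the probes lie in the interior of the candidates' convex hull, so almost surely none of them is the maximizer.

From the start, one route visits probe 1 twice, and the other visits probes 2 and 3. The noise variance is $\frac23\cdot10^{-4}$ at probe 1, $\frac13\cdot10^{-4}$ at probes 2 and 3, and $1$ elsewhere. The feasible matrices are

$$\mathbf V=\operatorname{diag}(p,q,q),\qquad p+q=1+2\lambda,\qquad p,q\ge\lambda .$$

The equal mixture of the routes satisfies (3) with $\Lambda=6$. Every $\hat d_t$ is feasible, so $\mathrm{Gap}_t\ge0$. The candidates are unreachable and are learned through the probes, a situation that Theorem 3.2 also covers.

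### C.2 No design suits both possible maximizers

Fix $j$ and drop it from the notation.

**Lemma C.1.** *There is an absolute $c_0\in(0,1]$ such that, for every $\mathcal Z\supseteq\{x^-,x^0,x^+\}$ and every $d\in\mathcal D$, some $x\in\{x^-,x^0\}$ satisfies*

$$\mathcal U(d\mid\mathcal Z,\{x\})-\min_{d'\in\mathcal D}\mathcal U(d'\mid\mathcal Z,\{x\})\ge c_0/n.\tag{7}$$

*Proof.* With $\rho=q/p$, the quantity $4(1+2\lambda)\,\mathcal U(d\mid\mathcal Z,\{x\})$ equals

$$\psi_x(\rho)=\max_{z\in\mathcal Z}\ (1+\rho)\Big[(z_1-x_1)^2+\frac{\|z_\perp-x_\perp\|^2}\rho\Big].$$

The branch indexed by $z$ has slope $(z_1-x_1)^2-\|z_\perp-x_\perp\|^2/\rho^2$.

Let $s=\|x^-_\perp-x^0_\perp\|$, so that $c/n\le s\le\alpha/400$. For any other candidate $z\notin\{x^-,x^0,x^+\}$ we have $\|z_\perp-x^0_\perp\|\ge0.03\alpha$. For the start and the probes this distance is at least $0.03$. Both bounds exceed $10s$. Hence

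$$\|z_\perp-x^-_\perp\|\le1.1\,\|z_\perp-x^0_\perp\|\qquad\text{for all }z\ne x^0 .$$

Call $z$ *outer* if $|z_1|=1$ and *inner* otherwise. Inner states have $|z_1|\le0.02$. Let $W$ and $W'$ be the largest values of $\|z_\perp-x_\perp^0\|$ over the outer and the inner states of $\mathcal Z$, respectively. Put $\rho_0=\max\{W,W'^2\}\in[s,0.1]$.

*Case $x=x^-$ and $\rho\ge0.6\rho_0$.* The bracket equals $4$ at $z=x^+$. It is at most $1.02^2+1.21/0.6<4$ whenever $z_1\ne1$. So every active branch has $z_1=1$ and slope at least $4-1.21/0.36>\frac12$.

*Case $x=x^0$ and $\rho\le0.8\rho_0$.* The largest bracket is at least $1$. An active inner branch therefore has slope at most $0.02^2-0.99/\rho<-\frac12$. If an outer branch is active, its transversal distance is $W$, and $W'^2\le\rho+W^2\le0.9\rho_0$. Then $\rho_0=W$, and the slope is at most $1-1/0.64<-\frac12$.

The ratios $0.6\rho_0$ and $0.8\rho_0$ are feasible for large $T$, because $s\ge cT^{-1/4}$. If $\rho\ge0.7\rho_0$, then $\psi_{x^-}(\rho)-\psi_{x^-}(0.6\rho_0)\ge s/20$. Otherwise $\psi_{x^0}(\rho)-\psi_{x^0}(0.8\rho_0)\ge s/20$. ∎

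### C.3 Proof of Theorem 3.3

Fix $T/2\le t\le T$ and put $\varphi_0=1/(\alpha\sqrt t)$. Since $t\ge n^4$, we have $2\varphi_0\le\alpha/4$. Write $\theta=(\theta_1,\theta_\perp)$. Call $\theta_\perp$ *good* if, for some $j$,

$$\theta_\perp=r\,u\big(j\alpha+\tfrac\alpha{40}+\varphi\big),\qquad r\in[1,2],\quad\varphi\in[\varphi_0,2\varphi_0].$$

This event has probability at least $cn\varphi_0\ge cn^2/\sqrt t$.

Fix a good $\theta_\perp$. On each of the three circles the best index is $j$, and

$$g:=\theta_\perp^\top(x^0_\perp-x^-_\perp)=\tfrac r{10}\sin\varphi\,\sin\tfrac\alpha{40}\ \in\ \Big[\frac c{\sqrt t},\frac1{100\sqrt t}\Big].$$

The maximizer is $x^-$, $x^0$ or $x^+$ when $\theta_1$ lies in $(-3g,-g)$, $(-g,g)$ or $(g,3g)$, respectively. Each interval has prior probability at least $c/\sqrt t$.

For $x\in\{x^-,x^0,x^+\}$, let $E_x$ be the event that $x\notin\mathcal Z_t$, or that (7) holds for $x$ with $d=\hat d_t$ and $\mathcal Z=\mathcal Z_t$. These events are determined by the history, including the algorithm's randomness. By Lemma C.1 they cover all histories. So under $\theta_1=0$, some $E_x$ has probability at least $\frac13$.

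By the chain rule, the Kullback–Leibler divergence between the histories under $0$ and under $\theta_1$ is at most $3t\theta_1^2/2$. For $|\theta_1|\le3g$, Pinsker's inequality bounds the total variation distance by $\frac1{10}$. Thus $E_x$ has probability at least $\frac15$ throughout the interval on which $x^\star=x$. Integrating over $\theta$ gives

$$\mathbb P\big(x^\star\notin\mathcal Z_t\ \text{ or }\ \mathrm{Gap}_t\ge c_0/n\big)\ge cn^2/t .$$

Hence $\mathbb E[\mathrm{Gap}_t]+\mathbb P(x^\star\notin\mathcal Z_t)\ge cn/t$, and the choice of $n$ proves the theorem. ∎

## Appendix D: Details of the Examples

### D.1 Proof of Proposition 5.1

Constants here may depend on $p$, $\nu$, $\sigma$ and the lengthscale $l$. Identify $\Phi(x)$ with $k(x,\cdot)$ in the reproducing kernel Hilbert space $\mathcal H$. With $\psi(x)=e^{-\|x\|^2/(2l^2)}$, the functions $\psi(x)x^\alpha/(l^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$ [13].

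Let $w$ be a combination of the features at $x_0,x_1,x_2$. By duality, $v(w,d^\circ)^{1/2}$ is the maximum of $\langle w,g\rangle$ over $\langle g,\mathbf V(d^\circ)g\rangle\le1$. Any such $g$ has mean square $O(1)$ on the grid and $\|g\|_{\mathcal H}\le\sqrt{TH}$.

Let $P$ be the Taylor polynomial of $g/\psi$ of degree $K=\lceil C\log(TH)\rceil$. For $C$ large, Cauchy–Schwarz in the basis above gives

$$\|g/\psi-P\|_{C^2([0,1]^p)}\le O(\sqrt{TH})\Big(\sum_{j>K}\frac{j^4(p/l^2)^j}{j!}\Big)^{1/2}\le1 .$$

We next find a function $F$ that equals $g/\psi$ on the grid and has $\|F\|_{C^2}=O(K^{p+4})$.

- Suppose $n\ge8pK^2$. Markov's polynomial inequality states that $\|\partial_iP\|_\infty\le2K^2\|P\|_\infty$ on the cube. So $|P|\ge\frac12\|P\|_\infty$ on a subcube of side $1/(4pK^2)$, which holds a fraction $\Omega(K^{-2p})$ of the grid. Thus $\|P\|_\infty=O(K^p)$. Two more applications of the inequality show that $F=g/\psi$ works.
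- Suppose $n<8pK^2$. The grid values of $g/\psi$ are $O(\sqrt N)=O(K^p)$. Interpolating them with disjoint smooth bumps of width $1/n$ gives $\|F\|_{C^2}=O(n^2K^p)$.

The Kergin interpolant [14] of $F$ is

$$\begin{aligned}Q(x)=F(x_0)&+\int_0^1\nabla F\big(x_0+s(x_1-x_0)\big)^\top(x-x_0)\,ds\\&+\iint_{s_i\ge0,\ s_1+s_2\le1}(x-x_0)^\top\nabla^2F\Big(x_0+\sum_{i=1,2}s_i(x_i-x_0)\Big)(x-x_1)\,ds .\end{aligned}$$

It is a quadratic that agrees with $F$ at the three points, and its coefficients are $O(\|F\|_{C^2})$. Therefore

$$\langle w,g\rangle=\langle w,\psi Q\rangle\le\|w\|\,\|\psi Q\|_{\mathcal H}=O(K^{p+4})\|w\| .$$

This is the first part of (3). The second follows by taking $w=\Phi(x)$. ∎

### D.2 Proof of Proposition 5.2

Let $H=2$ and $\sigma^2=\frac18$. From a start state with feature $0$, the action selects one of three probes, with features $e_1/2$, $e_2/2$ and $-e_3/2$. Three further states $z_0,z_1,z_2$ are unreachable and have features $e_3/2$, $e_3/2+e_1/10$ and $e_3/2+e_2/20$. The kernel has rank three, so $\gamma_t=O(\log t)$.

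If the probes are chosen with frequencies $p_i$, then $\mathbf V=\operatorname{diag}(p_i+\lambda)$. Initially the widest pair is $z_1$ and probe 3, so the planner first visits probe 3. Consider the following independent events.

- $\theta_3>0$, and its posterior mean after that first visit is at least $3\beta+3$.
- For $i=1,2$: $\theta_i<0$, and its posterior mean lies in $[-2,2]$ after any number of visits to probe $i$.

The first has positive probability depending only on $\beta$. By Doob's maximal inequality, each of the other two has probability at least $\frac12-\frac14$. On their intersection, $x^\star=z_0$.

As long as probe 3 is not revisited, each $z_i$ has posterior standard deviation in $[1/\sqrt{12},1]$, and their posterior means differ by at most $0.3$. Their lower confidence bounds are at least $\beta/2+1.3$, while all other states have upper bounds at most $\beta/2+1$. Hence $\mathcal Z_t=\{z_0,z_1,z_2\}$, and the two utilities are

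$$\mathcal U(d\mid\mathcal Z_t,\mathcal Z_t)=\frac1{400}\Big(\frac4{p_1+\lambda}+\frac1{p_2+\lambda}\Big),\qquad\mathcal U(d\mid\mathcal Z_t,\{z_0\})=\frac1{400}\max\Big\{\frac4{p_1+\lambda},\frac1{p_2+\lambda}\Big\}.$$

The planner chooses probe 1 when $p_1+\lambda<2(p_2+\lambda)$, probe 2 under the reverse inequality, and one of these two at equality. By induction it never revisits probe 3, and $(p_1,p_2)=(\frac23,\frac13)+O(1/t)$.

The privileged utility is then $\frac6{400}+O(1/t)$, while its minimum is $\frac5{400}+O(\lambda)$. The derivatives of the two utilities in $p_2$ differ by $\frac9{400}+O(1/t)$. ∎
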